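\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Mass transportation on the line along finitely many analytic arcs for three families of non-convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the Monge--Kantorovich problem for two given measures on compact intervals with positive piecewise analytic densities. We prove that all solutions are concentrated on finitely many graphs of monotone analytic functions for the following costs:
1) $h(x-y)$, for almost every polynomial $h$ of any given degree $d\ge2$;
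2) a quadratic polynomial with a nonzero $xy$-term plus a minimum of affine functions, for almost all constant terms of these functions;
3) $\min(c_1,c_2+t)$, where $c_1,c_2$ are analytic with nowhere vanishing mixed derivatives, for almost every $t$.
The arcs are given by explicit equations with finitely many parameters, and they are algebraic for polynomial data.
\end{abstract}

\section{Introduction}

Let $\mu=f\,dx$ and $\nu=g\,dy$ be probability measures on compact intervals $I$ and $J$. We always assume that the densities are \emph{positive and piecewise analytic}. This means that each interval splits into finitely many segments, inside each of which the density agrees with a function that is positive and real-analytic in a neighborhood of the segment. Let $\Pi(\mu,\nu)$ be the set of measures on $I\times J$ with marginals $\mu,\nu$. For a continuous cost $c$ we are interested in the solutions to the Monge--Kantorovich problem
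\begin{equation}\label{MK}
K(c)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
\end{equation}

If $c=h(x-y)$ with a strictly convex $h$, the solution lies on the curve $F(x)=G(y)$, where $F,G$ are the distribution functions of $\mu,\nu$. When the mixed derivative of $c$ changes sign, mass can split, and there is no such formula. Finite descriptions of the solutions are known in several special cases. McCann \cite{McCann} obtained one for concave functions of the distance. Uckelmann \cite{U} treated uniform marginals and functions $h$ with a simple pattern of convex and concave parts. Plakhov \cite{P} considered equal marginals and $c=h(x+y)$, where $h$ is odd and concave on the positive half-line. He described the solution by countably many parameters, and by finitely many under an additional assumption on the marginals. Kolesnikov and Lysenko \cite{KL} proved that for a non-degenerate minimum of $n$ affine functions every solution is concentrated on at most $n$ rectangles, so that (\ref{MK}) becomes finite-dimensional. Their paper is our starting point.

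For a general smooth cost, the support of a solution is locally contained in a monotone curve wherever $\partial_x\partial_yc\ne0$ (see \cite{MPW}). This allows the branches of the solution to appear and disappear infinitely often, and it says nothing about the zeros of $\partial_x\partial_yc$.

We show that the structure of the solutions is finite for almost all members of three families of costs:
\begin{itemize}
\item[\bf(A)] $c=h(x-y)$, where $h$ is a polynomial of a given degree $d\ge2$. The parameters are the coefficients of $h$.
\item[\bf(B)] $c=\lambda xy+\min_{k\le n}(a_kx+b_ky+t_k)$, where $\lambda\ne0$ and $a_k,b_k$ are arbitrary fixed numbers. The parameters are $t_1,\dots,t_n$.
\item[\bf(C)] $c=\min(c_1,c_2+t)$, where $c_1,c_2$ are fixed functions, analytic near $I\times J$, whose mixed derivatives do not vanish on $I\times J$. The parameter is $t$.
\end{itemize}
Functions of one variable do not affect the solutions. Hence (B) covers the sum of a cost from \cite{KL} and any quadratic polynomial with a nonzero $xy$-term.

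The main result (Theorem \ref{main}) states that, for given $\mu,\nu$ and almost every value of the parameters, the solutions are exactly the elements of $\Pi(\mu,\nu)$ concentrated on a certain finite union of monotone analytic arcs. The arcs are determined by equations that generalize $F(x)=G(y)$ (Theorem \ref{equations}). There is no restriction on the number of inflection points in (A) or of affine functions in (B).

The proof has two parts. First, at a point of twice differentiability of the concave function $K$, only finitely many points can be linked to each other by splitting of mass. Second, a finite family of linked points cannot change its pattern of links infinitely often. This follows from a monotonicity formula for the crossings of the solution with a test curve.

The links are those of the chains of McCann and Rifford \cite{MR}. The use of differentiability of a concave value function to obtain generic properties of minimizing measures is in the spirit of Ma\~n\'e \cite{Mane}. The monotonicity formula was suggested by the ``five gradients inequality'' of \cite{DMSV} and by the structure theory of stationary one-dimensional varifolds \cite{AA}; no result of these two papers is used.

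We do not bound the number of arcs and do not assert uniqueness. The exceptional null sets of parameters may depend on $\mu,\nu$. In case (A) with $d\le4$ Theorem \ref{main} has no exceptions (Remark \ref{quartic}); we do not know whether exceptions occur in general.

\section{Results}

We write all costs as $c=\min(c_1,\dots,c_n)$ with analytic $c_k$, absorbing the parameters into the $c_k$; in case (A), $n=1$. By the Kantorovich duality (see \cite{V}) there are potentials $u,v$ such that
$$
u(x)=\min_{y\in J}\bigl(c(x,y)+v(y)\bigr),\quad v(y)=\max_{x\in I}\bigl(u(x)-c(x,y)\bigr),\quad K(c)=\int u\,d\mu-\int v\,d\nu .
$$
The functions
$$
\Delta_k(x,y)=c_k(x,y)-u(x)+v(y)
$$
are nonnegative, and $\pi\in\Pi(\mu,\nu)$ is a solution if and only if $\min_k\Delta_k=0$ $\pi$-a.e.

Let $M-1$ bound the absolute values of the second derivatives of all $c_k$. Then $u-(M-1)x^2/2$ is concave and $v+(M-1)y^2/2$ is convex. Denote by $\Lambda_I$ and $\Lambda_J$ the graphs of $u'$ and $v'$ over the interiors of $I$ and $J$, with the jumps filled in by vertical segments. These curves in the planes $(x,p)$ and $(y,p)$ have the bi-Lipschitz parameters $\tau=Mx-p$ and $\tau=My+p$.

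Fix a solution $\pi$. Attach to each $(x,y)$ the least label $k$ with $c(x,y)=c_k(x,y)$, and regard $\pi$ as a measure on triples $(x,y,k)$. A triple is \emph{regular} if it lies in the support of $\pi$, the points $x,y$ are interior, and $u,v$ are twice differentiable at them. Almost all triples are regular. Since $\Delta_k=0$ on the support, at a regular triple
\begin{equation}\label{first}
u'(x)=\partial_xc_k(x,y),\qquad v'(y)=-\partial_yc_k(x,y),
\end{equation}
and the Hessian of $\Delta_k$ is nonnegative.

The word \emph{definable} means globally subanalytic. We use the following standard facts (see \cite{DM}). Semialgebraic sets and restrictions of analytic functions to compact boxes are definable. Definability is preserved by Boolean operations, projections, compositions and differentiation. A definable function of one variable is piecewise analytic and piecewise monotone or constant. A definable planar set is a finite union of points, analytic arcs and open bands between two graphs. Each of its limit points is the end of a definable arc lying in the set. A definable map with finite fibers is injective on each piece of some finite definable partition.

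\begin{definition}
The edges of the bipartite graph $\mathcal G$ are the triples $(x,y,k)$ in the support of $\pi$. Such an edge joins the $I$-vertex $(x,\partial_xc_k(x,y))$ to the $J$-vertex $(y,-\partial_yc_k(x,y))$. In a \emph{signed sum} along a walk, an edge is counted with the plus sign if it is passed from its $J$-vertex to its $I$-vertex, and with the minus sign otherwise.
\end{definition}

Compactness of the support gives the following property.
\begin{itemize}
\item[$(*)$] If one end of an edge is sufficiently close to a given vertex of the same type, then the edge is close to an edge at that vertex with the same label.
\end{itemize}
For the same reason, each one-sided limit $(x_0,u'(x_0\pm))$ is a vertex.

\begin{lemma}\label{sums}
Let $\varphi_1,\dots,\varphi_n$ be smooth functions on $I\times J$ and $K_t=K(\min_k(c_k+t\varphi_k))$. Suppose that $K_t+K_{-t}-2K_0=O(t^2)$ as $t\to0$. Then the signed sums of the values $\varphi_k(x,y)$ along all walks in $\mathcal G$ are uniformly bounded.
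\end{lemma}

\begin{proof}
Let $u_t,v_t$ be potentials for the perturbed cost, where $t>0$ is small. Set
$$
\Delta^t(x,y,k)=c_k+t\varphi_k-u_t(x)+v_t(y)\ge0,\qquad U_t=\frac{u_t-u}{t},\qquad V_t=\frac{v_t-v}{t}.
$$
Since $K_{-t}\le K_0-t\int\varphi_k\,d\pi$, we have
\begin{equation}\label{small}
\int\Delta^t d\pi=K_0+t\int\varphi_k\,d\pi-K_t\le 2K_0-K_t-K_{-t}\le Ct^2 .
\end{equation}
Fix $R\ge1$ and let $s=\pm Rt$. At a regular triple with $x+s\in I$, the inequality $\Delta^t(x+s,y,k)\ge0$ and (\ref{first}) give
$$
u_t(x+s)-u_t(x)\le\Delta^t(x,y,k)+su'(x)+Cs^2 .
$$
By semiconcavity, the left-hand side is at least $su_t'(x+s)-Cs^2$. Hence
$$
s\bigl(u_t'(x+s)-u'(x)\bigr)\le\Delta^t(x,y,k)+Cs^2\qquad\pi\text{-a.e.}
$$
Let $x_1<x_2$ be interior points of differentiability of $u$. Integrating with respect to $d\pi/f(x)$ over $x_1-s\le x\le x_2-s$, we obtain
$$
s\bigl(u_t(x_2)-u_t(x_1)-u(x_2-s)+u(x_1-s)\bigr)\le Ct^2+Cs^2(x_2-x_1).
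$$
Divide by $Rt^2$ and use both signs of $s$. This yields
\begin{equation}\label{osc}
\limsup_{t\to0}|U_t(x_2)-U_t(x_1)|\le\frac CR+CR\bigl(|x_2-x_1|+|u'(x_2)-u'(x_1)|\bigr),
\end{equation}
with $C$ independent of $R,x_1,x_2$. By symmetry, the same holds for $V_t$ and $v$.

Now let $t=2^{-j}\to0$. By (\ref{small}),
$$
\varphi_k(x,y)-U_t(x)+V_t(y)=\Delta^t/t\to0\qquad\pi\text{-a.e.}
$$
Take a walk of length $N$ between two $I$-vertices. Replace each edge by a regular triple within distance $\rho<1$ at which this convergence holds. The signed sum changes by $O(N\rho)$. Up to $o(1)$, the new sum consists of the difference of the values of $U_t$ at the two ends and of $N-1$ mismatches at the inner vertices. The first term has upper limit at most $C$ in absolute value, by (\ref{osc}) with $R=1$. At an inner vertex, both the positions and the derivatives of the potential differ by $O(\rho)$. So (\ref{osc}) with $R=\rho^{-1/2}$ bounds each mismatch in the limit by $C\sqrt\rho$. Letting $\rho\to0$, we bound the original sum by $C$. Any other walk differs from one of this kind by at most two edges.
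\end{proof}

In case (A) all vertices of a connected component of $\mathcal G$ have the same second coordinate $p$. For a walk in this component and a real root $z$ of $h'(z)=p$, let $n(z)$ be the signed number of its edges with $x-y=z$. The first coordinate changes along the walk by $\sum_z n(z)z$.

\begin{lemma}\label{finite}
In each of the cases {\rm(A), (B), (C)}, for almost every value of the parameters all connected components of $\mathcal G$ are finite. In case {\rm(A)}, moreover, $n(z)=0$ for every closed walk and every $z$, the real zeros of $h''$ are simple, and $h'$ takes distinct values at them.
\end{lemma}

\begin{proof}
The value $K$ is a concave function of the parameters. By Alexandrov's theorem it has a second-order expansion almost everywhere. At such a point Lemma \ref{sums} applies to every direction in the space of parameters. Note also that all vertices have finite degree.

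(A) Take $\varphi=P(x-y)$, where $P$ is a polynomial of degree less than $d$ that equals $1$ at one root of $h'=p$ and $0$ at the others. We see that the integers $n(z)$ are bounded over all walks in a component. Hence the component is finite. A closed walk can be repeated any number of times, so it has $n(z)=0$.

Next, replace $h$ by $h+tz^2$. The zeros of $h''+2t$ are simple for all but finitely many $t$. If $z_1(t)\ne z_2(t)$ are two simple zeros, the difference of the values of $h'+2tz$ at them has derivative $2(z_1-z_2)\ne0$ in $t$. Thus only countably many $t$ are bad, and Fubini's theorem applies.

(B) Taking constant $\varphi_k$, we see that the signed number of edges with each label is bounded. An edge with label $k$ joins $(x,p)$ to $S(x,p)-(a_k/\lambda,b_k)$, where
$$
S(x,p)=(p/\lambda,-\lambda x).
$$
Since $S$ is linear and does not depend on $k$, the end of a walk is determined by its beginning and these signed numbers.

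(C) Each vertex has at most one edge with each label. In a walk without backtracking the labels alternate, so all edges with label $2$ have the same sign. Taking $\varphi_1=0$, $\varphi_2=1$, we bound the length of such walks. Thus every component is a finite path.
\end{proof}

The next definition describes the neighborhood of a finite component in common coordinates.

\begin{definition}
Let $\Omega\subset\R^2$ be a definable open set with $0\in\overline\Omega$. Consider a finite family of injective definable analytic maps
$$
\Phi_l=(X_l,P_l)\colon\Omega\to\R^2,\qquad l\in\mathcal I\sqcup\mathcal J,
$$
with Jacobian $1$. Assume that $X_l$ has a limit $x_l$ at $0$, which belongs to $I$ for $l\in\mathcal I$ and to $J$ for $l\in\mathcal J$. We call this family a \emph{closed system} if for every regular triple $(x,y,k)$ there is a bijection between the sets
$$
\{i\in\mathcal I\colon (x,u'(x))\in\Phi_i(\Omega)\}\quad\text{and}\quad\{j\in\mathcal J\colon (y,v'(y))\in\Phi_j(\Omega)\}
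$$
such that, for corresponding $i$ and $j$, the two points have the same preimage $w\in\Omega$, and near $w$
\begin{equation}\label{link}
P_i=\partial_xc_k(X_i,X_j),\qquad P_j=-\partial_yc_k(X_i,X_j).
\end{equation}
\end{definition}

For $l\in\mathcal I$ we put $\varepsilon_l=1$, $F_l=F$, $f_l=f$, $u_l=u$, $L_l=\Phi_l^{-1}(\Lambda_I)$. For $l\in\mathcal J$ we put $\varepsilon_l=-1$, $F_l=G$, $f_l=g$, $u_l=v$, $L_l=\Phi_l^{-1}(\Lambda_J)$. The following lemma is the central step.

\begin{lemma}\label{arc}
Consider a closed system and an index $l_0$. Suppose that $w_n\in L_{l_0}$, $w_n\to0$, and all $X_{l_0}(w_n)$ lie strictly on one side of $x_{l_0}$. Then on this side, near $x_{l_0}$, the graph of $u_{l_0}'$ is $\Phi_{l_0}(\gamma)$ for a definable analytic arc $\gamma\subset\Omega$. Moreover, some function
\begin{equation}\label{H}
H=\sum_l k_lF_l(X_l),\qquad k_l\in\{0,\pm1\},
\end{equation}
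is constant on $\gamma$, is analytic near $\gamma$, and has $dH\ne0$ there.
\end{lemma}

\begin{proof}
Let $F_l^\pm$ be the analytic functions near $x_l$ that agree with $F_l$ to the right and to the left of $x_l$. At least one of them has positive derivative. A system stays closed when $\Omega$ is decreased, so we may assume that $F_l^\pm(X_l)$ are defined on $\Omega$. Let $\mathcal F$ be the finite family consisting of the two coordinates in $\R^2$ and of all functions
$$
\sum_l k_l\bigl(F_l^{\pm}(X_l)-F_l(x_l)\bigr),\qquad k_l\in\{0,\pm1,\pm2\},
$$
with the superscripts chosen independently. These functions are definable and analytic, and they tend to $0$ at the origin.

Take a regular triple and corresponding indices $i,j$. The vectors $T_i=D\Phi_i^{-1}(1,u'')$ and $T_j=D\Phi_j^{-1}(1,v'')$ are tangent to $L_i$ and $L_j$ at $w$. For $e\in\R^2$ set $\alpha=dX_i(e)$, $\beta=dX_j(e)$. Since the maps preserve area, (\ref{link}) gives, with $\Delta=\Delta_k$,
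$$
\det(T_i,e)=\Delta_{xx}\alpha+\Delta_{xy}\beta,\qquad \det(T_j,e)=-\Delta_{xy}\alpha-\Delta_{yy}\beta .
$$
The Hessian of $\Delta$ is nonnegative, $\Delta_{xx}\le M-u''$ and $\Delta_{yy}\le M+v''$. By the Cauchy--Schwarz inequality for this quadratic form,
\begin{equation}\label{key}
\alpha\det(T_i,e)-\beta\det(T_j,e)\ge\max\Bigl(\frac{\det(T_i,e)^2}{M-u''},\ \frac{\det(T_j,e)^2}{M+v''}\Bigr).
\end{equation}

\emph{Step 1. At almost every point of each $L_l$ (with respect to length), the tangent line is the kernel of a nonzero differential $dH$, $H\in\mathcal F$.}

At almost every point $w$ of $\bigcup L_l$, the curves $L_l$ passing through $w$ have a common unit tangent vector $T$. If $dX_l(T)=0$, take $H=F_l^\pm(X_l)-F_l(x_l)$.

To treat the remaining points, let $m_l$ be the image of $f_l\,dx$ under the partially defined map $x\mapsto\Phi_l^{-1}(x,u_l'(x))$. Its density with respect to length on $L_l$ is $f_l(X_l)|dX_l(T)|$. For a given $w$, define $H$ by (\ref{H}), with $k_l=\varepsilon_l\sgn dX_l(T)$ if $w\in L_l$ and $k_l=0$ otherwise. For almost every $w$ we have $X_l(w)\ne x_l$ whenever $k_l\ne0$. So near $w$ the function $H$ differs by a constant from an element of $\mathcal F$.

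As the system is closed, $\sum\varepsilon_lm_l=0$. This means that $dH(T)=0$ almost everywhere. Further, $T_l=T/dX_l(T)$, so the measure
$$
\sum_l\varepsilon_l\,dX_l(e)\det(T_l,e)\,m_l
$$
has density $dH(e)\det(T,e)$. Add these measures for the two basis vectors $e$. By (\ref{key}), the sum is nonnegative and every $m_l$ is absolutely continuous with respect to it. Hence $dH\ne0$ at $m_l$-almost every point, as required.

\emph{Step 2. There is a smooth arc $\gamma\subset\Omega$ tending to $0$ and containing infinitely many $w_n$, such that every $H\in\mathcal F$ either vanishes on $\gamma$ or has nowhere zero derivative along $\gamma$. Moreover, either $\gamma$ is definable and analytic, or every $H\in\mathcal F$ that vanishes on $\gamma$ vanishes near $\gamma$.}

If a definable curve contains infinitely many $w_n$, take a short branch of it at $0$. Suppose that there is no such curve. Then infinitely many $w_n$ lie in a definable open set $D\subset\Omega$ on which all functions from $\mathcal F$ and all their pairwise Jacobians have constant sign ($+$, $-$ or $0$). Disregard the functions that vanish on $D$, and change signs to make the others positive.

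Along a short definable arc in $D$ issuing from $0$, all these functions have positive derivatives. At a point of this arc their differentials lie in an open half-plane and span the plane. So they are nonnegative combinations of two independent ones, $dH_1$ and $dH_2$. The coefficients are ratios of Jacobians. Therefore everywhere in $D$ each $dH$ is a nonzero nonnegative combination of $dH_1$ and $dH_2$.

Decreasing $D$ and passing to a subsequence, we may assume that $(H_1,H_2)$ maps $D$ diffeomorphically onto a band
$$
0<r_1<\delta,\qquad b_-(r_1)<r_2<b_+(r_1)
$$
with continuous nondecreasing $b_\pm$. Indeed, the images of the $w_n$ tend to $0$ inside the positive quadrant. Hence $b_-\ge0$ and $b_-(0+)=0$, while $b_+$ either tends to $0$ or can be replaced by a positive constant. Choose a subsequence along which both $H_1$ and $H_2$ strictly decrease. Since $b_\pm$ are nondecreasing, its image lies on the graph of a smooth function with positive derivative contained in the band. The preimage of this graph is the required arc. It tends to $0$ because both coordinates are monotone along it.

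\emph{Step 3. The monotonicity formula.}

After a rotation by a multiple of $90^\circ$, we have $\gamma=\{(\theta,s)\colon\theta=\theta_0(s),\ 0<s<\delta\}$. We use the area-preserving coordinates $(W,s)$, where $W=\theta-\theta_0(s)$. If $e=\partial_s$ in these coordinates, then $dW=\det(\cdot,e)$. Let $\chi\ge0$ be a smooth function with compact support in $(0,\delta)$, and let $\psi_\rho(W)=\max(-1,\min(W/\rho,1))$. For small $\rho>0$ set
$$
E_\rho=\sum_l\varepsilon_l\int_{L_l}\chi(s)\,f_l(X_l)\,\partial_sX_l\;d\psi_\rho(W),
$$
where the curves are oriented by the parameter $\tau$. We claim that, with a constant $c_0>0$,
\begin{equation}\label{energy}
E_\rho\ge\frac{c_0}{\rho}\sum_l\int_{L_l\cap\{|W|<\rho\}}\chi(s)\Bigl(\frac{dW}{d\tau}\Bigr)^2d\tau .
\end{equation}
On the part of $L_l$ where $dX_l/d\tau=0$ we have $dP_l/d\tau=-\varepsilon_l$ and hence $dW/d\tau=\varepsilon_l\partial_sX_l$. There the integrand of $E_\rho$ equals $\chi\psi_\rho'f_l\,(dW/d\tau)^2$. The remaining parts are parametrized by $x$ or $y$. On them $dW=\det(T_i,e)\,dx$ and $d\tau=(M-u'')\,dx$, or $dW=\det(T_j,e)\,dy$ and $d\tau=(M+v'')\,dy$. As the system is closed, their total contribution is the $\pi$-integral of $\chi\psi'_\rho$ times the left-hand side of (\ref{key}), summed over corresponding pairs $i,j$. So (\ref{energy}) follows from (\ref{key}).

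Let us find the limit of $E_\rho$ as $\rho\to0$. Let $(\xi_l(s),\eta_l(s))$ be the restriction of $\Phi_l$ to $\gamma$, and let $\beta_l=(F_l\circ\xi_l)'$. By Step 2, $\xi_l'$ vanishes either identically or nowhere. Since $dW/d\tau=0$ almost everywhere on $\{W=0\}$, the integral of $|dW|$ over $L_l\cap\{|W|<\rho\}$ tends to $0$ on every compact range of $s$. Thus we may change the coefficient of $d\psi_\rho(W)$ by $O(|W|)$ without changing the limit.

If $\xi_l$ is constant, or runs outside the interval carrying $f_l$, then $\beta_l=0$ and the $l$th term tends to $0$. In this case put $\sigma_l=0$. Otherwise replace the coefficient by the smooth compactly supported function $\omega(X_l)$ defined by $\omega(\xi_l(s))=\chi(s)\beta_l(s)$. Near $\Phi_l(\gamma)$, the sign of $W$ at a point $(\xi_l(s),p)$ is that of $\xi_l'(s)(\eta_l(s)-p)$. Extend $\psi_\rho(W)$ by this sign to all $p$ and integrate by parts along the completed graph of $u_l'$. The integral over $L_l$ then tends to
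$$
-\int(\chi\beta_l)'\sigma_l\,ds,\qquad\text{where }\ \sigma_l(s)=\sgn\bigl(\eta_l(s)-u_l'(\xi_l(s))\bigr).
$$
Set $Q=\sum\varepsilon_l\sigma_l\beta_l$ and $\widetilde Q=\sum\varepsilon_l\sigma_l\beta_l'$. We have shown that
\begin{equation}\label{mono}
-\int(\chi'Q+\chi\widetilde Q)\,ds=\lim_{\rho\to0}E_\rho\ge0 .
\end{equation}
Thus $Q'-\widetilde Q$ is a nonnegative distribution. As $\widetilde Q$ is locally bounded, $Q$ has locally bounded variation, and all its jumps are upward.

At almost every $s$, the value $Q(s)$ is that of one of the finitely many smooth functions $\sum k_l\beta_l$, $k_l\in\{0,\pm1\}$. By Step 2, any two of these functions are either identical or nowhere equal, so they are totally ordered. Hence $Q$ passes from one of them to another only by isolated jumps, and always to a larger one. It follows that on some interval $(0,\delta')$ the function $Q$ coincides with a single member of the family, and $\widetilde Q$ coincides with its derivative. By (\ref{mono}),
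\begin{equation}\label{zero}
E_\rho\to0\quad\text{for every $\chi$ supported in $(0,\delta')$.}
\end{equation}

\emph{Step 4. The arc $\gamma$ is contained in $L_{l_0}$.}

Suppose that $H\in\mathcal F$ vanishes on $\gamma$ but not near $\gamma$. Then $\gamma$ is definable and analytic, and $H=W^mU$, where $m\ge1$ and $U$ is analytic and not identically zero on $\gamma$. Decreasing $\delta'$, we may assume that $U$ has no zeros on $\gamma\cap\{s<\delta'\}$. From now on $\gamma$ denotes this shorter arc.

By Step 1, near any compact part of $\gamma$, almost everywhere on $L_{l_0}$,
\begin{equation}\label{alt}
\text{either}\quad|dW/d\tau|\ge c'>0\quad\text{or}\quad|dW/d\tau|\le C|W| .
\end{equation}
The first case arises when the function $H$ from Step 1 has nonzero derivative along $\gamma$, and the second when $H=W^mU$. On $\{W=0\}$ the second inequality holds almost everywhere in any case. By (\ref{energy}) and (\ref{zero}), the set where $|W|<\rho$ and the first inequality holds has length $o(\rho)$.

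Let $W=0$ at a point of $L_{l_0}$ with $0<s<\delta'$, and fix a small $\ell<1/(2C)$. Suppose that $W$ is not identically zero within parameter distance $\ell$ of this point. Integrating (\ref{alt}) up to the first moment when $|W|=\rho$, we get $\rho\le C\rho\ell+o(\rho)$ for all small $\rho$, which is impossible. Hence $\gamma\cap L_{l_0}$ is open in $\gamma$. It is also closed in $\gamma$ and contains some $w_n$. Thus $\gamma\subset L_{l_0}$. Since $\xi_{l_0}$ is not constant, $\Phi_{l_0}(\gamma)$ is the graph of $u'_{l_0}$ over a one-sided neighborhood of $x_{l_0}$.

Finally, apply Step 1 at a typical point of $\gamma$. It gives a function (\ref{H}) whose differential at this point is nonzero and vanishes on the tangent to $\gamma$. By Step 2, this function is constant on $\gamma$, and $\gamma$ is definable and analytic. After one more shortening of $\gamma$, $dH$ has no zeros on it.
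\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\mu,\nu$ have positive piecewise analytic densities on compact intervals. In each of the cases {\rm(A), (B), (C)}, for Lebesgue almost every value of the parameters there are finitely many strictly monotone analytic functions $T_1,\dots,T_N$, defined on open subintervals of $I$, with the following property. A measure from $\Pi(\mu,\nu)$ solves (\ref{MK}) if and only if it is concentrated on the union of their graphs.
\end{theorem}

\begin{proof}
Take parameters as in Lemma \ref{finite}. We first show that $u'$ is definable on a small one-sided neighborhood of any $x_0\in I$. Fix a side, and let $p_0$ be the limit of $u'$ at $x_0$ from this side. Let $\mathcal C$ be the finite component of the vertex $(x_0,p_0)$.

\emph{Cases {\rm(B)} and {\rm(C)}.} Near each edge, the correspondence $(x,\partial_xc_k)\mapsto(y,-\partial_yc_k)$ is an analytic diffeomorphism with Jacobian $1$. Let $\Omega$ be a small disc centered at $0$. For a vertex $a\in\mathcal C$, let $\Phi_a$ be the map $w\mapsto(x_0,p_0)+w$ followed by these diffeomorphisms, or their inverses, along a walk leading to $a$.

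The result does not depend on the walk. In case (C) the component is a path. In case (B), $\Phi_a(w)$ equals $a+w$ for $I$-vertices and $a+Sw$ for $J$-vertices. By (\ref{first}) and $(*)$, the system is closed if the disc is small. So Lemma \ref{arc} applies.

\emph{Case {\rm(A)}.} Subtracting a linear function from $h$, we may assume that $p_0=0$. If $u'=0$ near $x_0$ on the chosen side, there is nothing to prove. Otherwise, after the reflection $(x,y)\mapsto(-x,-y)$ if necessary, there are points $(x_n,p_n)\in\Lambda_I$ on that side with
$$
x_n\ne x_0,\qquad p_n>0,\qquad (x_n,p_n)\to(x_0,0).
$$
We work with small $p>0$, and write regular triples as pairs $(x,y)$ with $p=h'(x-y)$.

A simple root $z$ of $h'$ extends to an analytic branch $z(p)$ of roots of $h'=p$. Near a double root with $h'''<0$ the equation $h'=p$ has no solutions. We delete the edges with this value of $x-y$ and keep only the component of $(x_0,0)$. Near a double root $z_*$ with $h'''(z_*)=6\kappa>0$ there are two branches
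$$
z^\pm(p)=z_*\pm\sqrt{p/(3\kappa)}+O(p).
$$
By Lemma \ref{finite} there is at most one such root. We put $z_*(p)=z^+(p)$ and $\sigma=z^+-z^-$. If there is no such root, we put $\sigma=0$.

For a vertex $a=(x_a,0)\in\mathcal C$, take a walk from $(x_0,0)$ to $a$ and set
$$
Z_a(p)=x_0+\sum_z n(z)\,z(p).
$$
By Lemma \ref{finite} this does not depend on the walk. Clearly $Z_a(0)=x_a$. Consider a regular pair $(x,y)$ with $p>0$ close to an edge $ab$, where $a$ is its $I$-vertex. Put $\theta_x=x-Z_a(p)$ and $\theta_y=y-Z_b(p)$. Then $\theta_y=\theta_x$, unless $x-y=z^-(p)$. In the latter case $\theta_y=\theta_x+\sigma(p)$, and we call the pair \emph{exceptional}.

Consider the maps
$$
\Phi_{a,m}(\theta,p)=\bigl(Z_a(p)+m\sigma(p)+\theta,\ p\bigr),\qquad a\in\mathcal C,\ m\in\mathbb Z .
$$
If $\sigma=0$, then by $(*)$ the maps $\Phi_{a,0}$ form a closed system on $\{0<p<r,\ |\theta|<r\}$ for small $r$, and Lemma \ref{arc} applies. Now let $\sigma>0$. Choose an integer $C_1$ such that $|Z_a(p)-x_a|\le C_1\sigma(p)$ for all $a$ and small $p$, and put $C_0=C_1+3$.

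Write an exceptional pair as $(x_a+\xi,x_b+\eta)$. Then $\zeta=\eta-\xi$ is asymptotic to $\sigma/2$. The function $\Delta=\Delta_1$ vanishes at this pair and at $(x_a,x_b)$. Therefore
$$
0\le\Delta(x_a+\xi,x_b)+\Delta(x_a,x_b+\eta)=-3\kappa\,\xi\eta\zeta+O(\xi^4+\eta^4).
$$
For fixed $L$ and small $p$ this excludes $2\zeta\le|\xi|\le L\sigma$. Consequently, for every $L$ and all sufficiently small $p$, an exceptional pair satisfies
\begin{equation}\label{gap}
\min(|\theta_x|,|\theta_y|)\le L\sigma\quad\Longrightarrow\quad\max(|\theta_x|,|\theta_y|)\le C_0\sigma .
\end{equation}
It follows that for small $r$ the maps $\Phi_{a,m}$ with $|m|\le3C_0+1$ form a closed system on
$$
\Omega_1=\{0<p<r,\ |\theta|<2C_0\sigma(p)\}.
$$
Indeed, we match $(a,m)$ with $(b,m)$ for an ordinary pair, and with $(b,m+1)$ for an exceptional one. In the second case (\ref{gap}) shows that all indices involved satisfy $|m|<3C_0$, so the matching is a bijection.

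We claim that all exceptional pairs sufficiently close to $ab$ satisfy $\max(|\theta_x|,|\theta_y|)\le C_0\sigma$. Otherwise, by (\ref{gap}), there are exceptional pairs tending to $(x_a,x_b)$ with $|\xi|/\sigma\to\infty$. Passing to a subsequence, we may assume that all $\xi,\eta$ have the same sign.

Suppose that they are positive. Then $v'(x_b+)=0$. The inequality $\Delta(x_a,x_b+s)\ge0$ gives $v(x_b+s)-v(x_b)\ge\kappa s^3/2$ for small $s>0$. Hence there are arbitrarily small $s>0$ with $p=v'(x_b+s)\ge\kappa s^2$, and so with $s\le\sigma(p)$. These points of $\Lambda_J$ belong to $\Phi_{b,0}(\Omega_1)$. By Lemma \ref{arc}, so does the whole graph of $v'$ over a right neighborhood of $x_b$. This contradicts $\eta/\sigma\to\infty$.

If $\xi,\eta$ are negative, we use $\Delta(x_a-s,x_b)\ge0$, which gives $u(x_a)-u(x_a-s)\ge\kappa s^3/2$. The same argument applies to $u'$ to the left of $x_a$. The claim is proved.

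By the claim, for a smaller $r$ the maps $\Phi_{a,0}$ form a closed system on
$$
\Omega_2=\{0<p<r,\ C_0\sigma(p)<|\theta|<r\}.
$$
One of the sets $\Omega_1,\Omega_2$ contains infinitely many points $(x_n-x_0,p_n)$. So Lemma \ref{arc} applies again.

\emph{Conclusion.} By compactness of $I$, the function $u'$ exists outside a finite set and is definable. By symmetry, the same is true of $v'$. For each $k$, the set of solutions $(x,y)$ of (\ref{first}) is definable and has finite vertical and horizontal sections. Hence it is a finite union of points and graphs of strictly monotone analytic functions on open intervals. By (\ref{first}), $\Delta_k$ is constant on each graph. Keep the graphs on which this constant is zero.

A measure from $\Pi(\mu,\nu)$ concentrated on these graphs is optimal by duality. Conversely, every solution is concentrated on the points where $\Delta_k=0$ and (\ref{first}) holds for some $k$, and it has no atoms.
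\end{proof}

The proof also identifies the arcs. They are recovered from $u'$ by (\ref{first}), and $u'$ is described as follows.

\begin{theorem}\label{equations}
For almost every value of the parameters in Theorem \ref{main}, the interval $I$ splits into finitely many subintervals, inside each of which $p=u'(x)$ either is constant or satisfies an equation
\begin{equation}\label{eq}
\sum_i\pm F\bigl(X_i(x,p)\bigr)+\sum_j\pm G\bigl(Y_j(x,p)\bigr)=\mathrm{const}.
\end{equation}
The sums are finite, and the left-hand side has nonzero differential along the graph of $u'$. Here
\begin{itemize}
\item[\rm1)] in case {\rm(A)}, $X_i$ and $Y_j$ have the form $x+Z(p)$, where $Z$ is an integer combination of branches of $(h')^{-1}$;
\item[\rm2)] in case {\rm(B)}, $X_i-x$ and $Y_j-p/\lambda$ are integer combinations of the numbers $b_k/\lambda$ and $a_k/\lambda$, respectively;
\item[\rm3)] in case {\rm(C)}, $X_i$ and $Y_j$ are the first components of compositions of the maps $(x,\partial_xc_k)\mapsto(y,-\partial_yc_k)$ and their inverses.
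\end{itemize}
If the $c_k$ are polynomials and the densities are piecewise polynomial, the functions $T_1,\dots,T_N$ are algebraic. In case {\rm(B)} with piecewise constant densities they are affine.
\end{theorem}

\begin{proof}
Equation (\ref{eq}) is (\ref{H}) for the closed systems constructed above. It holds on one-sided neighborhoods of every point, unless $u'$ is constant there, and compactness gives a finite partition. For polynomial data the left-hand side is semialgebraic. Hence its regular level arcs, the function $u'$ and the functions $T_i$ are semialgebraic. In case (B) with piecewise constant densities it is piecewise affine, and $y=(u'(x)-a_k)/\lambda$ by (\ref{first}).
\end{proof}

\begin{remark}
Fix the discrete data in Theorem \ref{equations}: the number of subintervals, and the terms, branches and signs in (\ref{eq}). Then $u'$ is determined by the endpoints of the subintervals and by one value inside each of them. Thus, for a suitable choice among countably many, the problem dual to (\ref{MK}) is the maximization of a function of finitely many real variables.
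\end{remark}

\begin{remark}\label{quartic}
In case {\rm(A)} with $2\le d\le4$, Theorem \ref{main} holds for every $h$. Indeed, the signed sums of $1$, $x-y$ and $h(x-y)=u(x)-v(y)$ along walks are always bounded. The functions $1,z$ span all functions on at most two points. Let $h'=p$ have three distinct real roots. After a shift of $z$, $h$ equals $az^4+bz^2$ plus an affine function, with $b\ne0$. On these roots $h$ equals $bz^2/2$ plus an affine function, so $1,z,h$ span all functions on them. Hence the numbers $n(z)$ are bounded.

The conditions of Lemma \ref{finite} on the zeros of $h''$ hold unless $h''$ has a double zero. In that case $h$ is strictly convex or strictly concave, and the solution is the monotone rearrangement.
\end{remark}

Finally, we illustrate the splitting of mass near an inflection point.

\begin{example}
Let $c=(x-y)^3$, and let $\mu,\nu$ be uniform on $[-1,0]$ and $[-3,1]$. Put $u=4x^3$, and put $v=4y^3/9$ for $y\le0$ and $v=4y^3$ for $y\ge0$. Then
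$$
c-u+v=
\begin{cases}
-\frac19(y-3x)^2(3x+5y), & y\le0,\\[2pt]
3(x+y)^2(y-x), & y\ge0.
\end{cases}
$$
This function is nonnegative and vanishes exactly on the graphs of $T_1(x)=3x$ and $T_2(x)=-x$. The only solution sends $3/4$ of the mass at $x$ to $3x$ and $1/4$ to $-x$. There is no optimal mapping, and the two arcs meet on the line $h''(x-y)=0$.
\end{example}

\end{document}
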